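# A short proof of a perfect map condition for graphoid structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baioletti, Busanello and Vantaggi gave two conditions on an ordering of finitely many variables which, when met by every triple in the fast closure of a graphoid, make the boundary DAG a perfect map. We give a short proof of this theorem. It rests on one observation: under these conditions, a node of a triple and its parents cannot together meet both sides of the triple. The argument starts from the graphoid properties and the definition of d-separation. It covers both halves of the conclusion, so Verma's theorem is not assumed.

**Key words:** Graphoid, Fast closure, Acyclic directed graphs, d-separation, Perfect map.

## 1 Introduction

Acyclic directed graphs (DAGs) are a standard way of encoding conditional independence [8]. A graphoid and an ordering of its variables determine a DAG, the boundary DAG, all of whose d-separations are valid independences (Verma's theorem [11]). When the converse also holds, the graph is a perfect map.

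The main result of Baioletti, Busanello and Vantaggi [1, Proposition 4] is a sufficient condition for this. For each maximal triple $(A,B,C)$ of the graphoid, the ordering must put $C$ before $A$ or before $B$, and must begin with $A\cup B\cup C$.

Their proof describes the parents of the nodes of $B$ and then those of the nodes of $A$. It next treats separately the paths that leave $A\cup B\cup C$ and those that do not. It also needs two outside facts. One is Verma's theorem, proved in [11] by an induction with four cases. The other, needed to pass from maximal triples to all triples, is that d-separation satisfies decomposition and weak union.

Here we look at *families*, each made of a node and its parents. A single contradiction shows that no family of a node in the triple meets both $A$ and $B$ (Proposition 1). A single path argument then gives the d-separation of the triple, and of everything derived from it by decomposition and weak union (Proposition 2). These two paragraphs replace the proof in [1] and the second outside fact. Two further short proofs (Propositions 3 and 4) remove the appeal to Verma's theorem.

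The use of families comes from the moral graph criterion of Lauritzen, Dawid, Larsen and Leimer [7]. Propositions 2 and 3 are a version of that criterion, and related formulations by partitions appear in [5, 6]. The deletion of the arcs leaving $C$ in Proposition 3 is taken from Darwiche [4], and the removal of the last node in Proposition 4 follows [7, 11]. What we contribute is the reduction of the theorem of [1] to Proposition 1, with direct proofs of all the other steps.

More general results on perfect maps are known: a necessary and sufficient condition by the authors of [1] in [2], and an axiomatic characterization by Sadeghi [9]. Neither is used below.

## 2 Graphoid

Let $S$ be a finite set of indices of variables. A *triple* $\theta=(A,B,C)$ consists of three disjoint subsets of $S$, with $A$ and $B$ nonempty. We put $X=A\cup B\cup C$, and likewise $X'$ for a triple $\theta'=(A',B',C')$. Braces around singletons are omitted.

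Given a set $J$ of triples, $\bar J$ is its closure under the graphoid properties [3, 8]:

- G1 (Symmetry): $(A,B,C)$ gives $(B,A,C)$.
- G2 (Decomposition): $(A,B\cup D,C)$ gives $(A,B,C)$.
- G3 (Weak union): $(A,B\cup D,C)$ gives $(A,B,C\cup D)$.
- G4 (Contraction): $(A,B,C\cup D)$ and $(A,D,C)$ give $(A,B\cup D,C)$.
- G5 (Intersection): $(A,B,C\cup D)$ and $(A,D,B\cup C)$ give $(A,B\cup D,C)$.

We say that $(A,B,C)$ *holds* if it belongs to $\bar J$. By convention, a degenerate triple, in which $A$ or $B$ is empty, also holds. The five rules remain valid under this convention.

A triple $\theta$ is *g-included* in $\theta'$, written $\theta\sqsubseteq\theta'$, if it follows from $\theta'$ by G1–G3 (see [1, 10]). Equivalently, after exchanging $A'$ and $B'$ if necessary,

$$A\subseteq A',\qquad B\subseteq B',\qquad C'\subseteq C\subseteq X'. \tag{1}$$

Indeed, G1–G3 preserve this condition. Conversely, under (1) we obtain $\theta$ by discarding $X'\setminus X$ and moving $C\setminus C'$ to the third component.

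The *fast closure* $J_*$ consists of the $\sqsubseteq$-maximal triples of $\bar J$, taken up to symmetry. Since $S$ is finite, each triple of $\bar J$ is g-included in a triple of $J_*$. The way in which $J_*$ is computed in [1] plays no role here.

## 3 Graphs

In a DAG on $S$, let $pa(v)$ be the set of parents of $v$, and let $fa(v)=v\cup pa(v)$ be its *family*. The set $an(C)$ consists of the nodes of $C$ and their ancestors.

A *path* has distinct nodes and may traverse arcs in either direction. An inner node is a *collider* if both its arcs on the path point to it. All other nodes of the path, including its ends, are *non-colliders*.

**Definition 1.** A path is *active* given $C$ if its colliders lie in $an(C)$ and its non-colliders lie outside $C$. A triple $(A,B,C)$ is *d-separated* if no path from $A$ to $B$ is active given $C$.

A DAG is a *dependence map* (D-map) of $J$ if every triple of $\bar J$ is d-separated. It is an *independence map* (I-map) if every d-separated triple belongs to $\bar J$. It is a *perfect map* if it is both.

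Fix an ordering $\pi$ of $S$, and let $S_{(v)}$ be the set of indices preceding $v$.

**Definition 2.** In the *boundary DAG* $G_\pi$, the set $pa(v)$ is a minimal subset of $S_{(v)}$ for which the *basic triple*

$$\gamma_v=(v,\ S_{(v)}\setminus pa(v),\ pa(v))$$

holds.

From now on, all graphical notions refer to $G_\pi$. The following standard remark is our only use of G5 and of minimality.

**Lemma 1.** *If $b\in pa(v)$, then $(v,b,S_{(v)}\setminus b)$ does not hold.*

*Proof.* Otherwise G5, applied to this triple and $\gamma_v$, would give $(v,\ S_{(v)}\setminus P,\ P)$ with $P=pa(v)\setminus b$. This contradicts the minimality of $pa(v)$. $\square$

The whole proof passes through the next notion.

**Definition 3.** A triple $(A,B,C)$, possibly degenerate, is *split* if, for every $v\in X$, the family $fa(v)$ is contained in $A\cup C$ or in $B\cup C$.

In particular, the set $X$ of a split triple contains all ancestors of its nodes.

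## 4 Dependence map

We first name the hypothesis of [1].

**Definition 4.** The ordering $\pi$ is *adapted* to $(A,B,C)$ if

1. all of $C$ precedes all of $A$, or all of $C$ precedes all of $B$;
2. all of $X$ precedes all of $S\setminus X$.

**Proposition 1.** *If $\pi$ is adapted to $\theta\in\bar J$, then $\theta$ is split.*

*Proof.* Let $v\in X$. By condition 2 we have $S_{(v)}\subseteq X$, so $fa(v)\subseteq X$. Suppose that $fa(v)$ meets both $A$ and $B$. By condition 1, all of $C$ precedes some member of $fa(v)$, so $C\subseteq S_{(v)}$. Hence $v\notin C$, and by symmetry we may assume $v\in A$. Then $v$ has a parent $b\in B$, and $(v,b,S_{(v)}\setminus b)\sqsubseteq\theta$ by (1). This contradicts Lemma 1. $\square$

**Proposition 2.** *If $\theta\sqsubseteq\theta'$ and $\theta'$ is split, then $\theta$ is d-separated.*

*Proof.* Assume (1), and suppose that a path from $A$ to $B$ is active given $C$. From any of its nodes, following arrows along the path leads to an end or to a collider. So the path lies in $an(X)\subseteq X'$. Its non-colliders avoid $C\supseteq C'$, and hence lie in $A'\cup B'$. The first is in $A'$ and the last is in $B'$, so there are two successive non-colliders $a\in A'$ and $b\in B'$. Colliders are never consecutive, so the path between them is $a\to b$, $a\leftarrow b$ or $a\to v\leftarrow b$. Thus $a$ and $b$ belong to the family of one node of $X'$, a contradiction. $\square$

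For a reader who takes the I-map property as given, as in [1], the proof is now complete.

## 5 Independence map

Split triples also give the I-map property. In this section $\pi$ is arbitrary.

**Proposition 3.** *Every d-separated triple is g-included in a split triple.*

*Proof.* Keeping $C$ fixed, enlarge $A$ and $B$ as far as d-separation allows. It is enough to treat the enlarged triple.

Every parent $p$ of a node $a\in A$ then lies in $X$. Otherwise, by maximality, there is an active path from $p$ to $B$. This path avoids $A$, since no final portion of it can be an active path from $A$ to $B$. Prefixing $a\leftarrow p$ then produces an active path from $A$ to $B$, which is impossible. The same argument applies to $B$. So $U=A\cup B\cup an(C)$ contains the parents of all its nodes.

Let $H$ be obtained by restricting $G_\pi$ to $U$ and deleting the arcs whose tail is in $C$. A shortest path from $A$ to $B$ in $H$ would have its inner nodes in $an(C)$ and its non-colliders outside $C$, so it would be active. Hence the union $K$ of the connected components of $H$ meeting $A$ is disjoint from $B$, and

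$$(A,B,C)\sqsubseteq\bigl(K\setminus C,\ U\setminus(K\cup C),\ C\bigr).$$

The triple on the right is split because, for each $v\in U$, the set $fa(v)\setminus C$ lies in the component of $v$. $\square$

**Proposition 4.** *Every split triple holds.*

*Proof.* We use induction on $|X|$; degenerate triples hold by convention. Let $v$ be the last index of $X$. By symmetry, assume $fa(v)\subseteq A\cup C$, and put $A_0=A\setminus v$ and $C_0=C\setminus v$.

Since $v$ has no child in $X$, the triple $(B,A_0,C_0)$ is split, so it holds by induction. Also $(B,v,A_0\cup C_0)\sqsubseteq\gamma_v$ by (1). Contraction gives $(B,A_0\cup v,C_0)$. This is $(B,A,C)$ if $v\in A$, and it gives $(B,A,C)$ by weak union if $v\in C$. $\square$

## 6 Perfect map

We can now state the result in the generality of [1, Proposition 4].

**Theorem 1 (Baioletti, Busanello and Vantaggi).** *Let $J$ be a set of triples on a finite set $S$, with fast closure $J_*$. If an ordering $\pi$ of $S$ is adapted to every triple of $J_*$, then $G_\pi$ is a perfect map of $J$.*

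*Proof.* Each triple of $\bar J$ is g-included in a triple of $J_*$, which is split by Proposition 1. It is therefore d-separated by Proposition 2. Conversely, each d-separated triple belongs to $\bar J$ by Propositions 3 and 4. $\square$

Adaptedness enters only through Proposition 1, so the same steps give an exact criterion. We claim no priority for it, since a necessary and sufficient condition for a perfect map is already given in [2]. We have not compared our proof with the full text of that paper.

**Corollary 1.** *For any ordering $\pi$, the graph $G_\pi$ is a perfect map of $J$ if and only if every triple of $J_*$ is split.*

*Proof.* Sufficiency is the argument just given. Conversely, let $G_\pi$ be perfect and let $\theta\in J_*$. By Propositions 3 and 4, $\theta$ is g-included in a split triple of $\bar J$. By maximality, the two triples agree up to symmetry. $\square$

*Example 1.* Take $J_*=\{(1,\{2,3\},4)\}$, as in [1, Example 1]. The ordering $\langle4,2,1,3\rangle$ is adapted to this triple. The families are $\{4\}$, $\{2,4\}$, $\{1,4\}$ and $\{2,3,4\}$. None meets both $\{1\}$ and $\{2,3\}$, so the boundary DAG is perfect. For the ordering $\langle1,2,4,3\rangle$, instead, the family $fa(2)=\{1,2\}$ meets both sides, and the boundary DAG is not perfect.

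## 7 Conclusions

The two conditions of [1] serve a single purpose. If the family of some $v\in X$ met both sides of a triple, condition 1 would give $C\subseteq S_{(v)}$ and condition 2 would give $S_{(v)}\subseteq X$. These inclusions allow the graphoid rules to remove a parent of $v$, against minimality.

The remaining steps hold for every ordering: the d-separated triples are exactly those g-included in split triples, and split triples follow from the basic ones by G1–G4.
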